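# View Synthesis under Certain Answers: Tight Complexity Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Calvanese, De Giacomo, Lenzerini, and Vardi introduced the problem of synthesizing views from schema mappings and proved upper bounds for it. They asked for lower bounds, and proposed a variant in which each source query must compute the certain answers to its target query. We determine the complexity of this variant. We assume that source queries use only source symbols, that queries and views have no constants or equalities, that views are nonempty, and that path views exclude the empty word.

For conjunctive mappings and views that are unions of conjunctive queries, the problem is 2NExpTime-complete. This holds already for one mapping over fixed schemas, and a view may need doubly exponentially many disjuncts. With conjunctive views the problem is $\Sigma^p_3$-complete. With regular path views it is NExpTime-complete for regular path mappings and 2NExpTime-complete for conjunctive regular path mappings. We also show that the original exact problem for unions of conjunctive queries is $\Sigma^p_3$-complete. Hence the $\Pi^p_2$ bound stated for it fails unless the polynomial hierarchy collapses.

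## 1. Introduction

In local-as-view data integration, each source relation is described by a *view*, which is a query over a target schema. The *certain answers* to a target query $q_t$ are the tuples it returns on every target database consistent with the sources. A source query $q_s$ that always returns precisely these tuples is a *perfect rewriting* of $q_t$ [8]. This notion relates three objects, and any one of them may be the unknown.

- In view-based query processing, the views and $q_t$ are given, and one looks for $q_s$ [6, 8].
- In query expressibility, a description of the sources and $q_s$ are given, and one looks for $q_t$ [13].
- In view synthesis, pairs $q_s\leadsto q_t$, called *mappings*, are given, and one looks for the views [9].

This paper is about the third problem.

**Synthesis based on rewriting.** Calvanese et al. [9] ask for views $V$ such that the unfolding $q_s[V]$ is contained in $q_t$ or, in the *exact* problem, equivalent to it. They give upper bounds for conjunctive queries (CQs), their unions (UCQs), one-way and two-way regular path queries (RPQs, 2RPQs), and conjunctions and unions of these (from CRPQs to UC2RPQs). They later developed the subject as simplification of schema mappings [10]. The language-theoretic counterpart of the exact problem for RPQs was shown ExpSpace-complete by Bala [1].

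**Synthesis based on certain answers.** The conclusions of [9] ask for lower bounds, and propose requiring instead that $q_s$ compute the certain answers to $q_t$. We call this *perfect* view synthesis. It asks whether a collection of hand-written source queries can be replaced by an integration system without changing any answer on any source database. We know of no earlier result on it.

The closest work concerns containment when the views, or comparable rules, are given. Calvanese et al. [7] obtain NExpTime bounds for view-based containment of 2RPQs, using a connection with constraint satisfaction [6]. Bourhis and Lutz [5] show that containment in monadic disjunctive Datalog is 2NExpTime-complete. Barsukov, Pinsker, and Rydval [2] use Ramsey theory to extend the upper bound to guarded monotone SNP.

These upper bounds do not give ours. The unknown views can be doubly exponentially larger than the input, and these formalisms do not cover CRPQs.

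**Contributions of the paper.** We classify perfect view existence for the query languages of [9], under the conventions listed in the abstract and detailed in Sections 2 and 3.

| Mappings | Views | Exact, as stated in [9] | Perfect, this paper |
|---|---|---|---|
| CQ or UCQ | CQ | in NP | $\Sigma^p_3$-complete |
| CQ or UCQ | UCQ | in $\Pi^p_2$ (see below) | 2NExpTime-complete |
| (2)RPQ | (2)RPQ | in ExpSpace | NExpTime-complete |
| (U)C(2)RPQ | (2)RPQ | in 2ExpSpace | 2NExpTime-complete |

The lower bound in the second row holds for a single CQ mapping over fixed alphabets. Such a mapping can force a view to have doubly exponentially many disjuncts, whereas polynomially many suffice for exact synthesis. We also prove that exact view existence for UCQ mappings and UCQ views is $\Sigma^p_3$-complete.

The 2NExpTime upper bounds use the method of canonical colorings [3, 2] and a theorem of Hubička and Nešetřil [12]. To apply the method to recursive source queries, we represent each object by a tuple of strongly connected components of a product graph.

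**Organization of the paper.** Section 2 fixes notation and a hard problem to reduce from. Section 3 defines perfect synthesis and bounds the size of views. Section 4 treats (U)CQs and Section 5 treats (2)RPQs. Section 6 proves the 2NExpTime upper bounds, and Section 7 the matching lower bound for CRPQs. Section 8 lists open questions.

## 2. Preliminaries

A database is a finite relational structure. Its elements are called *objects*. Queries contain no constants or equalities, and their head variables are distinct and occur in the body. A *match* is an assignment satisfying the body. The *canonical database* of a CQ is its body read as a database.

In the *relational setting*, queries are UCQs. In the *graph setting*, all relations are binary and queries are UC2RPQs. Each atom of a UC2RPQ is a nondeterministic word automaton, without $\varepsilon$-moves, over $\Sigma^\pm=\Sigma\cup\{r^-\mid r\in\Sigma\}$. It asks for a path spelling an accepted word, where $r^-$ traverses an $r$-edge backwards. RPQs and CRPQs use no inverses.

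Let $S$ be the disjoint union of the state sets of all automata in the input, together with one *idle* state that has no transitions. The *product graph* of a database has a vertex $(u,p)$ for each object $u$ and each $p\in S$. It has an edge from $(u,p)$ to $(v,p')$ if some transition from $p$ to $p'$ reads a letter leading from $u$ to $v$. A *path atom* $(x,p)\to^*(y,p')$ asserts reachability in this graph. By distributing over initial and final states, we regard a UC2RPQ as a union of at most exponentially many conjunctions of path atoms, each of linear size.

Circuits consist of binary NAND gates. We assume that the output is a gate and that every other wire feeds some gate.

Our exponential lower bounds start from the following *selection problem*, with parameters $n\ge2$ and $K$. A *record* is a word of $K+n$ bits, and its first $K$ bits are its *key*. A *literal* specifies a position and its value. An instance lists DNF formulas $\Phi$ about a pair $(w,w')$ of records. Every term consists of $d$ literals about $w$ followed by $d$ literals about $w'$. A *solution* is a set $W$ of records such that

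- every word of $K$ bits is the key of some record in $W$, and
- every pair in $W\times W$ satisfies every $\Phi$.

In the *explicit* version, $K=n$ and the terms are listed. In the *succinct* version, $K=2^n$, and each $\Phi$ is given by a circuit that accepts exactly its terms. There, a literal is a word of $n+2$ bits: the position in binary, followed by the value. Thus the key literals are those beginning with 0. In both versions $n$ is given in unary.

**Lemma 1.** *Existence of a solution is NExpTime-hard in the explicit version and 2NExpTime-hard in the succinct version.*

*Proof.* We reduce from tiling the $2^N\times2^N$ torus with prescribed tiles $t_0,\dots,t_{m-1}$ in the cells $(i,0)$, $i<m$. For suitable fixed tile sets, this is NExpTime-hard when $N$ is in unary, and 2NExpTime-hard when $N$ is a power of two written in binary. Both facts follow from the encoding of Turing machines in [4, Section 6.1]. We may assume that $N$ is large.

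Put $K=4N$. Read a key as four $N$-bit numbers $x,y,x^+,y^+$. Let a constant number of the remaining bits name a tile, so that every bit string names one. A key is *proper* if $x^+=x+1$ and $y^+=y+1$ modulo $2^N$. Using primes for the components of $w'$, we require:

- the key of $w$ is improper, or $(x',y')\ne(x^+,y)$, or the two tiles are horizontally compatible;
- the key of $w$ is improper, or $(x',y')\ne(x,y^+)$, or the two tiles are vertically compatible;
- for each $i<m$: $(x,y)\neq(i,0)$, or the tile of $w$ is $t_i$.

We have $x^+=x+1$ iff bit 0 changes and, for each $i<N-1$, bit $i+1$ changes exactly when bit $i$ changes from 1 to 0. So each requirement is a disjunction of conditions on boundedly many bits. Repeating literals and splitting on an arbitrary bit gives terms of the required form. They can be listed, or recognized by a circuit, in polynomial time.

Given a tiling, the records that carry the tile of their cell $(x,y)$ form a solution. Given a solution, choosing one record for each proper key yields a tiling. ∎

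## 3. The Perfect View-Synthesis Problem

Let $\Sigma_s$ and $\Sigma_t$ be disjoint source and target alphabets. A mapping $q_s\leadsto q_t$ consists of a query over $\Sigma_s$ and a query of the same arity over $\Sigma_t$. Unlike [9], we allow no target symbols in $q_s$, since it must compute answers from the source data alone. We write $|M|$ for the size of a set $M$ of mappings, including its alphabets.

A *pattern* for $a\in\Sigma_s$ is a CQ over $\Sigma_t$ with the arity of $a$. Views $V$ assign to each $a$ a nonempty set $V(a)$ of patterns, read as their union. A CQ view has one pattern, and a UCQ view has finitely many. An RPQ or 2RPQ view is a regular set of nonempty words, each read as a path-shaped pattern. These conventions ensure that no source database is inconsistent with the views.

Let $D$ be a source database. A target database containing the objects of $D$ is *coherent* with $D$ if $V(a)$ returns $\bar u$ on it for every fact $a(\bar u)$ of $D$. The set $\mathit{cert}(q_t,V,D)$ consists of the tuples of objects of $D$ that $q_t$ returns on all coherent databases.

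An *expansion* of $D$ is built by choosing a pattern in $V(a)$ for each fact $a(\bar u)$. We substitute $\bar u$ for its head variables, and fresh objects, called *nulls*, for its other variables. The result is the *piece* of that fact. The expansion consists of the objects of $D$ and all the pieces. Expansions are coherent, and every coherent database receives a homomorphism from some expansion that fixes the objects of $D$. So a tuple is certain iff it is an answer in every expansion.

**Definition 2.** Views $V$ are *sound* for $q_s\leadsto q_t$ if $q_s^D\subseteq\mathit{cert}(q_t,V,D)$ for all $D$. They are *complete* for it if the reverse inclusion holds for all $D$. They *perfectly capture* $M$ if they are sound and complete for each mapping in $M$. The *perfect view-existence* problem asks whether such views exist.

This differs from exact capture in both directions. The RPQ mapping $aa\leadsto bb+cc$ is perfectly captured by $V(a)=b$, but has no exact views. The mappings $a\leadsto b$ and $a'\leadsto b+c$ have exact views but no perfect ones, since an $a$-fact makes $b+c$ certain.

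We use four elementary facts.

- **(F1)** Certain answers are preserved by homomorphisms of source databases, because a choice of patterns pulls back along a homomorphism.
- **(F2)** Removing patterns from a view can only add certain answers.
- **(F3)** Soundness is equivalent to the containment $q_s[V]\sqsubseteq q_t$. If $q_s$ is a UCQ, it suffices by (F1) to test soundness on the canonical databases of its CQs.
- **(F4)** If 2RPQ views are sound for $a\leadsto L$, where $L$ has no inverses, then $V(a)\subseteq L$. Indeed, a directed path between the two ends of a path-shaped pattern must spell the pattern itself.

We next bound the size of views. The argument is a version of the congruence-class argument of [9]; similar types of words appear in [11].

A *$j$-formula* is an existentially quantified conjunction with at most $j$ quantified variables. It has at most $j$ atoms over $\Sigma_t$ in the relational setting, and any number of path atoms in the graph setting. The *$j$-profile* of a pattern is the set of $j$-formulas, with free variables among its head variables, that are true in its body.

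**Lemma 3.** *Suppose that the pattern of one fact in an expansion is replaced by any pattern with the same $j$-profile. Then the same $j$-formulas hold of tuples of source objects.*

*Proof.* Let $G$ be replaced by $G'$. Take a match of a $j$-formula $\varphi$, with a witnessing path for each path atom. Cut these paths at all visits to source objects, so that each segment lies in one piece.

The segments and relational atoms lying in the replaced piece lift to $G$, with source objects becoming head variables. Write them as a conjunction, naming each null argument or endpoint by the variable of $\varphi$ from which it comes. This is a $j$-formula true in $G$, hence in $G'$. Its match in $G'$, together with the unchanged remainder, is a match of $\varphi$. The converse is symmetric. ∎

**Lemma 4.** *If $M$ is perfectly captured by UCQ, RPQ, or 2RPQ views, then it is perfectly captured by finite views of the same kind and of doubly exponential size. Soundness of such views is decidable in doubly exponential time. For 2RPQ mappings with path views, both bounds are singly exponential.*

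*Proof.* Target queries are unions of $j$-formulas, where $j=0$ for 2RPQs and $j=|M|$ in general. There are at most $2^{4|S|^2}$ profiles in the first case. In the second there are exponentially many formulas, and so doubly exponentially many profiles. By Lemma 3, each view may be replaced by one representative for each of its profiles.

In the relational setting, we get a representative of exponential size by keeping the atoms of one match of each formula in the profile. Soundness is tested by enumerating the expansions of the canonical databases.

In the graph setting, apply Lemma 3 to a source path with two edges. It shows that the profile of a word $wb$ is determined by the letter $b$ and the profile of $w$. So the profiles of words, together with an initial state, form a deterministic automaton. Each has a representative no longer than the number of profiles, and breadth-first search computes the automaton and the representatives within the stated time.

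Now $q_s[V]\sqsubseteq q_t$ holds iff $q_t$ returns the head tuple on every database obtained as follows. Take a disjunct of $q_s$, and replace each atom by a fresh path spelling a word of its unfolded language, identifying the endpoints for the empty word. By Lemma 3, only the profiles of these words matter. The profiles available for an atom are found by reachability in a product of automata. We try all combinations. ∎

## 4. View Synthesis for (U)CQs

In the reductions of this section, every relation has two leading arguments, called its *context*. Unless shown as a superscript, the context consists of two head variables named $0$ and $1$, and we omit it. These are ordinary variables, and a match may send both to the same object. All free variables of a displayed mapping are head variables. Source symbols are in lower case, and $\varphi^\uparrow$ is $\varphi$ with its symbols capitalized.

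We use the familiar encoding of circuits by CQs. For a relation $R$, let $\mathit{table}[R]$ be the conjunction of the four atoms $R(b,c,\mathrm{NAND}(b,c))$ with $b,c\in\{0,1\}$. For a circuit $\Gamma$, let $\Gamma[R]$ have one $R$-atom per gate and one variable per wire, with $1$ in place of the output wire. Recall that the truth of $\exists\bar x\,\forall\bar y\,\exists\bar z\ \Gamma(\bar x,\bar y,\bar z)$ is $\Sigma^p_3$-complete [14].

### 4.1 Exact synthesis

Here, as in [9], we ask that $q_s[V]\equiv q_t$ for each mapping, and we allow empty views. The argument given there for $\Pi^p_2$ first guesses the views and then runs a $\Pi^p_2$ test. The guess costs a further level.

**Theorem 5.** *For UCQ mappings and UCQ views, exact view existence is $\Sigma^p_3$-complete.*

*Proof.* For membership, let $V$ be exact. For each mapping and each CQ $p$ of $q_t$, fix a match of $q_s[V]$ in $p$. It uses at most $|M|$ patterns $G(\bar y)$, each with a homomorphism $f$ to $p$.

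Define a pattern $G'$ with head $\bar y$ whose quantified variables are those of $p$, renamed apart from $\bar y$. Its body contains every atom that becomes an atom of $p$ under $\bar y\mapsto f(\bar y)$. Then $G'\sqsubseteq G$, and $G'$ returns $f(\bar y)$ on $p$. So these at most $|M|^2$ patterns form exact views $V'$. Each is described by the pair $(p,f(\bar y))$, from which membership of an atom in its body is decidable in polynomial time.

Guess these descriptions, together with the assignments for $q_s$ that witness $q_t\sqsubseteq q_s[V']$. Then check that, for each CQ of $q_s$ and every choice of patterns for its atoms, there is a match of $q_t$. This is a $\Sigma^p_3$ procedure.

For hardness, let $i$ index $\bar x$ and let $j$ index $\bar y$. Take the mappings
$$
\begin{aligned}
\mathit{nand}(u,v,w)&\leadsto \mathit{Nand}(u,v,w), &\quad c(u)&\leadsto B(u,0)\vee B(u,1),\\
a_i(u)\vee b_i(u)&\leadsto B(u,0)\vee B(u,1), & a_i(u)\wedge b_i(u)&\leadsto B(u,0)\wedge B(u,1),
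\end{aligned}
$$
and $\varphi\vee h(\bar u,\bar u',\bar v)\leadsto\psi$, where
$$
\begin{aligned}
\varphi&=\mathit{table}[\mathit{nand}]\wedge\textstyle\bigwedge_i\big(a_i(u_i)\wedge b_i(u'_i)\big)\wedge\bigwedge_j c(v_j),\\
\psi&=\textstyle\Gamma[\mathit{Nand}]\wedge\bigwedge_i\big(B(u_i,x_i)\wedge B(u'_i,x'_i)\wedge\mathit{Nand}(x_i,x_i,x'_i)\big)\wedge\bigwedge_jB(v_j,y_j).
\end{aligned}
$$
In $\psi$, the wires and the $x'_i$ are quantified.

Suppose that $\bar\xi$ is a winning value for $\bar x$. Let $V(a_i)=B(u,\xi_i)$, $V(b_i)=B(u,1-\xi_i)$, and $V(h)=\psi$. Define $\mathit{nand}$ and $c$ by their mappings. Each CQ of $\varphi[V]$ fixes a value of $\bar y$, and a suitable $\bar z$ gives a match of $\psi$ in it. So $V$ is exact.

Conversely, let $V$ be exact. The CQ $B(u,0)$ is contained in $V(a_i)$ or in $V(b_i)$. Put $\xi_i=0$ in the first case and $\xi_i=1$ otherwise. The CQ $B(u,0)\wedge B(u,1)$ is contained in both views.

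Given $\bar\eta$, form the database with $\mathit{table}[\mathit{Nand}]$ and all facts $B(v_j,\eta_j)$, $B(u_i,0)$, and $B(u'_i,0)$. Add $B(u'_i,1)$ if $\xi_i=0$, and $B(u_i,1)$ if $\xi_i=1$. This database satisfies $\varphi[V]$, hence $\psi$. Every match of $\psi$ has $\bar x=\bar\xi$ and $\bar y=\bar\eta$, so it provides the required $\bar z$. ∎

### 4.2 Perfect synthesis of CQ views

**Theorem 6.** *For CQ or UCQ mappings and CQ views, perfect view existence is $\Sigma^p_3$-complete.*

*Proof.* Every source database now has a single expansion. Given perfect views, keep only the atoms used to witness soundness on the canonical databases, and one atom for each head variable. The resulting views have polynomial size and are sound. They give no new certain answers, so they are complete.

A counterexample to completeness can be cut down to the at most $|M|$ facts whose pieces contain a match of $q_t$. So we can guess the views and test them in $\Pi^p_2$.

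For hardness, define the following CQs, in which all variables except the context are quantified:
$$
\begin{aligned}
\varphi&=\mathit{val}(\bar x,\bar y)\wedge\Gamma[\mathit{nand}],\\
\psi&=\textstyle\mathit{Val}(\bar x,\bar y)\wedge\mathit{table}[\mathit{Nand}]\wedge\bigwedge_iA_i(u_i,x_i)\wedge\bigwedge_j\mathit{Bit}(y_j),\\
\gamma&=\mathit{Bit}(0)\wedge\mathit{Bit}(1)\wedge\mathit{Sel}(0,1,v,v)\wedge\mathit{Sel}(v,v,0,1)\wedge\delta(v).
\end{aligned}
$$
Here $\delta(v)$ contains, for each target symbol other than $\mathit{Sel}$, the atom with $v$ in all positions, including the context. This is the usual device for simulating a disjunction. Let $g$ be a source symbol with no arguments besides its context. The mappings are
$$
\begin{gathered}
\mathit{nand}(u,v,w)\leadsto\mathit{Nand}(u,v,w),\qquad \mathit{val}(\bar x,\bar y)\leadsto\mathit{Val}(\bar x,\bar y),\qquad g\leadsto\gamma,\\
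a_i(u)\wedge a_i(u')\leadsto\exists v\,\big(A_i(u,v)\wedge A_i(u',v)\big),\\
g\wedge\varphi\leadsto\exists u,v,u',v'\,\big(\mathit{Sel}(u,v,u',v')\wedge(\varphi^\uparrow)^{uv}\wedge\psi^{u'v'}\big).
\end{gathered}
$$

Suppose that $\bar\xi$ is winning. Define $\mathit{nand}$, $\mathit{val}$, and $g$ by the first line, and let $V(a_i)=A_i(u,\xi_i)$. In a context of source objects, each target symbol is produced by only one source symbol. It follows that the first two lines are perfectly captured.

The last target query holds iff $g$ holds and at least one of $\varphi^\uparrow$ and $\psi$ holds in the same context. If $\varphi^\uparrow$ holds, so does $\varphi$. If $\psi$ holds, the source contains $\mathit{table}[\mathit{nand}]$ and a fact $\mathit{val}(\bar\xi,\bar\eta)$ with $\bar\eta$ over $\{0,1\}$. Then $\varphi$ holds because $\bar\xi$ is winning. So the last mapping is perfectly captured too.

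Conversely, let $V$ be perfect. Apply soundness of the second line to its canonical database. The two atoms are matched in different pieces, which share only $0$ and $1$. Hence $V(a_i)$ contains $A_i(u,\xi_i)$ for some $\xi_i\in\{0,1\}$.

Given $\bar\eta$, take the source database with $g$, $\mathit{table}[\mathit{nand}]$, $\mathit{val}(\bar\xi,\bar\eta)$, and all $a_i(u)$. Its expansion satisfies $\gamma$ and $\psi$, and therefore the last target query. By completeness the source satisfies $\varphi$, which provides $\bar z$. ∎

### 4.3 Perfect synthesis of UCQ views

Fix a succinct instance of the selection problem. We construct mappings for which the patterns of one view must describe a solution. Completeness will force every key to be present, and soundness will enforce the formulas $\Phi$.

The source symbols are $a(x)$ and $e(x,u,v,u')$. The target symbols are their copies $A$ and $E$, and $T(x,t,u,v,u')$. We call $x$ the *owner* of such an atom, and read its last three arguments as an edge from $u$ to $u'$ labeled $v$. Literals are written on cycles through the owner. With $u_0=u_{n+1}=x$, put
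$$
\begin{aligned}
e[x;v_1\cdots v_{n+1}]&=\textstyle\exists u_1\cdots u_n\bigwedge_{i=1}^{n+1}e(x,u_{i-1},v_i,u_i),\\
T[x;t\,v_1\cdots v_{n+1}]&=\textstyle\exists u_1\cdots u_n\bigwedge_{i=1}^{n+1}T(x,t,u_{i-1},v_i,u_i).
\end{aligned}
$$
Define $E[\,\cdot\,]$ like $e[\,\cdot\,]$. Let $\pi$ and $\pi'$ be lists of $n$ variables. The first two mappings are
$$e(x,u,v,u')\leadsto E(x,u,v,u')\wedge T(x,0,u,v,u'),\tag{1}$$
$$\exists\pi\,\big(e[x;\pi0]\wedge e[x;\pi1]\big)\leadsto\exists t,\pi,\pi'\,\big(T[x;t\pi0]\wedge T[x;t\pi1]\wedge E[x;\pi'0]\big).\tag{2}$$

There is one further mapping for each $\Phi$. Group the input wires of its circuit into lists $\lambda_1,\dots,\lambda_d,\lambda'_1,\dots,\lambda'_d$ of $n+2$ variables each. For a gate $g$, let $g_1,g_2$ be its input wires, $g_0$ its output wire, and $y_g$ a new variable. As before, the output wire of the circuit is replaced by $1$. Put
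$$\varphi=a(x)\wedge a(x')\wedge\textstyle\bigwedge_g\bigwedge_{b,c\in\{0,1\}}e[y_g;\,b\,c\,0^{n-2}\,\mathrm{NAND}(b,c)].$$
The mapping is
$$\varphi\leadsto\varphi^\uparrow\wedge\exists\,\text{wires}\ \Big(\textstyle\bigwedge_{k=1}^d\big(T[x;\lambda_k]\wedge T[x';\lambda'_k]\big)\wedge\bigwedge_gT[y_g;\,0\,g_1g_2\,0^{n-2}g_0]\Big).\tag{3}$$

**Lemma 7.** *If the instance has a solution $W$, then some UCQ views perfectly capture (1)–(3).*

*Proof.* Let $V(e)$ be the target query of (1). Let $V(a)$ contain, for each $w\in W$, the conjunction of $A(x)$ with all $T[x;\lambda]$ such that the literal $\lambda$ is true in $w$.

In every expansion, $A$ and $E$ are exact copies of $a$ and $e$. So $V$ is complete for (1) and (3). It is clearly sound for (1) and (2). It is sound for (3) because the records chosen for $a(x)$ and $a(x')$ satisfy a term of $\Phi$, and the computation of the circuit on that term gives a match.

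It remains to prove completeness for (2). Fix objects $0,1,x$ at which its source query fails in $D$. If $0=1$, then no $e[x;\pi'0]$ holds, so the target query fails in every expansion.

Let $0\ne1$. Only the facts with this context and owner $x$ matter, and at most one of them is an $a$-fact. Consider the key literals $0\pi b$ such that $e[x;\pi b]$ holds in $D$. No two are complementary, so all of them are true in some $w\in W$. Use $w$ for the $a$-fact, if there is one.

A match of $T[x;t\pi b]$ is a closed walk of length $n+1$ from $x$, and there are two cases.

- If it visits a null, it is one of the cycles of the $a$-piece. Then $t\pi b$ is a literal true in $w$.
- Otherwise it uses only $e$-pieces. Then $t=0$ and $e[x;\pi b]$ holds in $D$.

In a match of the target query, the two $T$-walks cannot both be of the second kind, since the source query fails. Hence $t\pi$ is a position. By the choice of $w$, both $t\pi0$ and $t\pi1$ are then true in $w$, which is impossible. ∎

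For a pattern $G$ for $a$, let $\mathit{Lit}(G)$ be the set of literals $\lambda$ such that $T[x;\lambda]$ holds in its body.

**Lemma 8.** *Let $V$ perfectly capture (1)–(3). Then for each key $\sigma$ there are a pattern $G_\sigma\in V(a)$ and a record $w_\sigma$ with key $\sigma$ such that:*

1. *all literals in $\mathit{Lit}(G_\sigma)$ are true in $w_\sigma$;*
2. *for all keys $\sigma,\sigma'$, each $\Phi$ has a term whose first $d$ literals are in $\mathit{Lit}(G_\sigma)$ and whose last $d$ literals are in $\mathit{Lit}(G_{\sigma'})$.*

*In particular, the records $w_\sigma$ form a solution.*

*Proof.* Regard $\sigma$ as a function on $\{0,1\}^n$, and take distinct objects $0,1,x$. Let $D_\sigma$ contain $a(x)$, a cycle $e[x;\pi\,\sigma(\pi)]$ for each $\pi\in\{0,1\}^n$, and one further cycle $e[x;x^n0]$. The inner objects of all cycles are fresh.

The source query of (2) fails at $x$. By completeness, its target query fails at $x$ in some expansion $\mathcal E_\sigma$. By soundness for (1), this expansion satisfies $E[x;x^n0]$ and every $T[x;0\,\pi\,\sigma(\pi)]$. So the literals $\lambda$ for which $T[x;\lambda]$ holds in $\mathcal E_\sigma$ contain no complementary pair, and they include those of $\sigma$. Let $w_\sigma$ satisfy them all, and let $G_\sigma$ be the pattern used for $a(x)$. This gives the first claim.

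For the second, choose a key $\nu$ with $\nu(bc0^{n-2})=\mathrm{NAND}(b,c)$. The canonical database of $\varphi$ has one part for each owner. Expand $a(x)$ by $G_\sigma$ and $a(x')$ by $G_{\sigma'}$. The part of $y_g$ is a copy of a subdatabase of $D_\nu$, and we expand it as in $\mathcal E_\nu$. Different expanded parts share only $0$ and $1$.

Soundness gives a match of the target query of (3). Every atom is matched in the part of its owner, since no other part contains that object. Every wire variable occurs with two different owners, so it is mapped to $0$ or $1$. By the choice of $\mathcal E_\nu$, each gate is evaluated correctly. So the circuit accepts the values of its input wires, and these values form the required term. ∎

**Theorem 9.** *For UCQ views, perfect view existence is 2NExpTime-hard, already for a single CQ mapping over fixed alphabets.*

*Proof.* By Lemmas 1, 7, and 8, it suffices to merge the mappings $q_s^i\leadsto q_t^i$ of (1)–(3) into one. Rename their variables apart, including the contexts, and take $\bigwedge_iq_s^i\leadsto\bigwedge_iq_t^i$, with all the head variables. Both the answers and the certain answers of such a conjunction are Cartesian products. So views that are perfect for every factor are perfect for the conjunction.

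Conversely, let $V$ be perfect for the conjunction, and fix $i$, $D$, and a tuple $\bar c$. Add to $D$ disjoint canonical databases of the $q_s^j$ with $j\ne i$, and extend $\bar c$ by their head tuples. Every atom contains a head variable, so this changes neither the truth of $q_s^i$ at $\bar c$ nor the certainty of $q_t^i$ at $\bar c$.

Soundness of the conjunction now gives soundness of each factor. The added head tuples are therefore certain, and completeness of the conjunction gives completeness of each factor. ∎

**Theorem 10.** *For each $n\geq 2$ there is a CQ mapping of size polynomial in $n$, over fixed alphabets, that is perfectly captured by UCQ views, but only by views with at least $2^{2^n}$ disjuncts.*

*Proof.* Apply the construction to the single formula stating that the two keys differ at the first position, or agree at some position and differ at the next, or agree at the last position. This is a tautology, so perfect views exist.

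Fix a key $\sigma$ and a position $i$. Let $\sigma'$ differ from $\sigma$ exactly at the positions from $i$ onward. Every term true of $(w_\sigma,w_{\sigma'})$ mentions position $i$ of $w_\sigma$. By Lemma 8, $\mathit{Lit}(G_\sigma)$ contains the literal of $\sigma$ at $i$, and not its complement. So $G_\sigma$ determines $\sigma$. ∎

## 5. Template-Based Solution for RPQs

For path mappings, completeness can be tested on a single source database. We use a subset construction in the style of the constraint templates of [6, 7].

**Lemma 11.** *For 2RPQ mappings and RPQ or 2RPQ views, perfect view existence is in NExpTime.*

*Proof.* Fix a mapping, and let $\delta$ be the transition function of the automaton for $q_s$. The objects of its *template* are all sets of states of this automaton. The template contains $a(P,P')$ iff $\delta(P,a)\subseteq P'$ and $\delta(P',a^-)\subseteq P$. A pair $(P,P')$ is *separated* if $P$ contains all initial states and $P'$ contains no final state.

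A run starting in a state of $P$ always stays inside the object it is visiting. So no separated pair is an answer to $q_s$. Conversely, suppose that $(c,c')\notin q_s^D$. Map each object $u$ of $D$ to the set of states reached from initial states along paths from $c$ to $u$. This is a homomorphism to the template, and it sends $(c,c')$ to a separated pair. By (F1), views are therefore complete iff each separated pair fails $q_t$ in some expansion of the template.

Guess such an expansion for every mapping and every separated pair, using words of at most exponential length. Let $V(a)$ be the set of words used for $a$-facts. It is nonempty, since every template contains $a(\emptyset,\emptyset)$. Check the expansions, and check soundness by Lemma 4.

If the checks succeed, $V$ is perfect. If perfect views exist, Lemma 4 provides suitable expansions, and discarding the unused words preserves soundness by (F2). ∎

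**Lemma 12.** *For RPQ mappings with finite languages, and RPQ or 2RPQ views, perfect view existence is NExpTime-hard.*

*Proof.* Take an explicit instance of the selection problem. Let $U=\{0,1\}^{2n}$, and let $U_{i,b}$ be the set of records with value $b$ at key position $i$. The mappings are
$$a\leadsto U,\qquad l_{i,b}\leadsto L_{i,b},\qquad r_{i,b}\leadsto R_{i,b},$$
$$aa\leadsto\{ww'\mid(w,w')\text{ satisfies }\Phi\}\quad\text{for each }\Phi,$$
$$\sum_i l_{i,0}\,a\,r_{i,1}\ \leadsto\ \sum_i\ \sum_{b\le b'\le b''}L_{i,b}\,U_{i,b'}\,R_{i,b''}.$$
All have regular expressions of polynomial size.

Given a solution $W$, put $V(a)=W$, $V(l_{i,b})=L_{i,b}$, and $V(r_{i,b})=R_{i,b}$. In an expansion, a directed path between source objects is a concatenation of whole pieces. So the first two lines are perfectly captured. The views are also sound for the last mapping, since $0\le b'\le1$.

Suppose that $(c,c')$ is not an answer to the last source query. For a fact $a(u,v)$, say that $b$ is *excluded at $i$* if $l_{i,b}(c,u)$ and $r_{i,b}(v,c')$ are facts. At most one value is excluded at each position. Expand $a(u,v)$ by a record that avoids the excluded values. A match of the target query with $b<b''$ would give a match of the source query. One with $b=b'=b''$ would use an excluded value. So the views are complete.

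Conversely, let $V$ be perfect. By (F4), $V(a)\subseteq U$ and the other views are as above. By soundness, all pairs from $V(a)$ satisfy each $\Phi$. Given a key $\sigma$, take four distinct objects and the facts $a(u,v)$, $l_{i,1-\sigma_i}(c,u)$, and $r_{i,1-\sigma_i}(v,c')$ for all $i$. The last source query fails at $(c,c')$, so its target query fails there in some expansion. The record used in that expansion has key $\sigma$. Hence $V(a)$ is a solution. ∎

The two lemmas give the following.

**Theorem 13.** *For RPQ or 2RPQ mappings and RPQ or 2RPQ views, perfect view existence is NExpTime-complete.*

## 6. Ramsey-Based Solution for UCQs and UC2RPQs

For conjunctive source queries, a finite template need not exist. We show instead that completeness always has a uniform witness, in which the pattern chosen for a fact depends on only a bounded amount of information about that fact.

### 6.1 A Ramsey property

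Fix a number $k\ge1$ and a finite relational signature $\tau$ containing a binary symbol $\preceq$. An *ordered structure* is a finite $\tau$-structure in which $\preceq$ is a partial order, together with a linear order $\le$ extending $\preceq$. The symbol $\le$ is not in $\tau$.

A *small formula* is an existentially quantified conjunction of at most $k$ atoms over $\tau$. The *type* of a tuple records the $\le$-comparisons among its entries, and which small formulas hold when their free variables are instantiated by its entries. In particular, it records the true small sentences.

We recall some notions from [12]. Substructures are always induced. A relational structure is *irreducible* if any two distinct elements occur together in a tuple of some relation. A *homomorphism-embedding* is a homomorphism that is an embedding on every irreducible substructure.

Let $L$ be a relational signature containing $\le$. Let $\mathcal R$ be the class of finite $L$-structures in which $\le$ is a linear order, and let $\mathcal K\subseteq\mathcal R$. A structure has a *completion in $\mathcal K$* if it has a homomorphism-embedding into a member of $\mathcal K$. The class $\mathcal K$ is *locally finite* if, for each $C_0\in\mathcal R$, there is a number $m$ such that a finite $L$-structure $X$ has a completion in $\mathcal K$ whenever

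- (a) $X$ has a homomorphism-embedding into $C_0$,
- (b) all irreducible substructures of $X$ are in $\mathcal K$, and
- (c) all substructures of $X$ with at most $m$ elements have completions in $\mathcal K$.

The class has *strong amalgamation* if any two members that intersect in a common substructure are both substructures of some member.

**Theorem 14** (Hubička and Nešetřil [12, Theorems 2.1 and 2.3]). *Let $\mathcal K\subseteq\mathcal R$ be closed under isomorphisms and substructures, be locally finite, and have strong amalgamation. Then for all $A,B\in\mathcal K$ and $r\geq 1$ there is $C\in\mathcal K$ such that every $r$-coloring of the copies of $A$ in $C$ is constant on the copies of $A$ inside some copy of $B$.*

The next proof combines two applications made in [12], to forbidden homomorphisms and to partial orders.

**Lemma 15.** *For every ordered structure $B$ and all $\ell,r$, there is an ordered structure $C$ with the following property. For every $r$-coloring of the tuples of $C$ of length at most $\ell$, there is a type-preserving map $f:B\to C$ such that the color of $f(\bar b)$ depends only on the type of $\bar b$.*

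*Proof.* Let $\theta$ be the set of small sentences true in $B$. A *$\theta$-structure* is an ordered structure in which exactly these small sentences hold. Let $L$ consist of $\le$ and a symbol $R_\varphi$ for each small formula $\varphi$ with free variables, up to renaming. A $\theta$-structure $Y$ determines an $L$-structure $Y^+$, in which $R_\varphi$ is the relation defined by $\varphi$. Let $\mathcal K$ consist of all structures that embed into such a $Y^+$. We check the hypotheses of Theorem 14.

*Strong amalgamation.* Let $A_1,A_2\in\mathcal K$ intersect in $A_0$. Choose $\theta$-structures $Y_i$ with $A_i\subseteq Y_i^+$ and $Y_1\cap Y_2=A_0$. Let $Y$ be their union, with $\preceq$ closed transitively, and with $\le$ a common extension of the two linear orders.

The structures $Y_1$ and $Y_2$ agree on small formulas over $A_0$, and in particular on atoms. So $\preceq$ gains no pair inside either of them, and each new pair passes through an element of $A_0$.

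Take a match in $Y$ of a small formula whose free variables are mapped into $Y_1$. Split each atom matched to a new pair into two atoms, at an element of $A_0$. Now at most $k$ atoms are not matched in $Y_1$, and they are matched in $Y_2$. Quantify those of their variables that are mapped outside $A_0$; these occur in no other atom. We obtain a small formula over $A_0$ that holds in $Y_2$, hence in $Y_1$. So the original formula holds in $Y_1$.

The same holds for $Y_2$. Thus $Y$ is a $\theta$-structure, and $Y^+$ contains both $A_1$ and $A_2$. For later use, the case $A_0=\emptyset$ shows that disjoint unions of $\theta$-structures preserve types.

*Local finiteness.* Let $C_0$ have $N$ elements, and let $m=k(\alpha+N)$, where $\alpha$ is the largest arity in $\tau$. Let $X$ be nonempty and satisfy (a)–(c). By (a), the relation $\le$ on $X$ has no cycles other than loops, and its strictly increasing sequences have at most $N$ elements.

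For each irreducible $I\subseteq X$, choose by (b) a $\theta$-structure $Y_I$ with $I\subseteq Y_I^+$. Make the sets $Y_I\setminus I$ disjoint from $X$ and from each other. Let $Y$ be the union of the $Y_I$, with $\preceq$ closed transitively. The union of their strict linear orders is acyclic, since a cycle could be shortened to one in $X$. Any linear extension of it makes $Y$ an ordered structure.

We claim that every small sentence true in $Y$ is in $\theta$, and that a small formula true in $Y$ of a tuple from some $I$ is true of it in $Y_I$. The claim implies that $Y^+\in\mathcal K$ and that the inclusion of $X$ in $Y^+$ is a homomorphism-embedding, as required.

Each pair in $\preceq$ is witnessed by a chain whose steps lie in individual structures $Y_I$. The inner elements of a shortest chain lie in $X$ and increase strictly, so there are at most $N$ of them.

First let $u\preceq v$ in $Y$, with $u,v\in I$. Apply (c) to the elements of a shortest chain. The completion preserves each step, its $\preceq$ is transitive, and the map is an embedding on $\{u,v\}$. So $u\preceq v$ holds in $Y_I$. A chain can leave and enter $Y_I$ only through $I$, so the same conclusion holds for all $u,v\in Y_I$.

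Now take a match of a small formula $\varphi$ as in the claim. Subdivide each $\preceq$-atom along a shortest chain, so that every atom is matched in some $Y_I$. The match uses at most $m$ elements of $X$. By (c), the substructure on these elements has a homomorphism-embedding $h$ into $Z^+$, for some $\theta$-structure $Z$. Atoms matched entirely in $X$ are preserved by $h$.

For each $I$, collect the atoms that have a variable mapped into $Y_I\setminus I$, and quantify these variables. Each atom of $\varphi$ contributes at most one atom to the resulting formula, because an atom with both ends in $Y_I$ was not subdivided. So the formula is small. It is either a sentence in $\theta$ or is recorded by a relation of $X$. In both cases it holds in $Z$, with its free variables mapped through $h$.

Combining these matches and using transitivity, we obtain a match of $\varphi$ in $Z$. If $\varphi$ is a sentence, it is therefore in $\theta$. Otherwise $h$ is an embedding on the values of its free variables, so $R_\varphi$ holds of them in $X$. This proves the claim.

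*Conclusion.* Linearly ordered finite structures are rigid. So the nonempty tuples of a given type correspond bijectively to the copies of the $L$-structure they induce. Apply Theorem 14 successively, starting from $B^+$, once for each such type of length at most $\ell$ realized in $B$. Let $C$ be a $\theta$-structure such that $C^+$ contains the result. ∎

### 6.2 Certificates of completeness

Fix a mapping $q_s\leadsto q_t$ in $M$ and finite views $V$. We first remove the recursion from $q_s$.

Let $\tau$ contain $\preceq$, a symbol $\mathit{Obj}$ of arity $|S|$, and a symbol $\hat a$ of arity $r|S|$ for each $r$-ary source symbol $a$. An ordered structure $B$ determines a source database $D_B$. Its objects are the tuples in $\mathit{Obj}$, whose entries we index by $S$. It contains $a(u_1,\dots,u_r)$ when $\hat a(u_1,\dots,u_r)$ holds and, in the graph setting,

- $u_1[p]\preceq u_2[p']$ for each transition $(p,a,p')$, and
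- $u_2[p]\preceq u_1[p']$ for each transition $(p,a^-,p')$.

Obtain $\hat q_s$ from $q_s$ by replacing each variable with an $S$-tuple of variables guarded by $\mathit{Obj}$. Replace each symbol $a$ with $\hat a$, and each path atom $(x,p)\to^*(y,p')$ with $x[p]\preceq y[p']$. For $k=2|M|$, the result is a union of small formulas. A *test* is a pair $(B,\bar c)$, where $\bar c$ is a tuple of objects of $D_B$, of the arity of $q_s$, that is not an answer to $\hat q_s$ in $B$.

**Lemma 16.** *The views are complete iff $\bar c\notin\mathit{cert}(q_t,V,D_B)$ for every test $(B,\bar c)$.*

*Proof.* Edges of the product graph of $D_B$ respect $\preceq$. Hence $q_s^{D_B}\subseteq\hat q_s^{\,B}$, which gives one direction.

For the other, let $D$ be any source database. Let $B$ consist of the strongly connected components of its product graph, ordered by reachability, with any linear extension. Represent an object $u$ by the tuple of components of the vertices $(u,p)$. The idle state makes this representation injective. Define $\mathit{Obj}$ and each $\hat a$ accordingly. Under this identification, $D_B=D$ and $\hat q_s^{\,B}=q_s^D$. ∎

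We next make the failure of $q_t$ locally checkable. Fix $D$ and $\bar c$. A *labeling* chooses a pattern from the views for each fact, and a binary relation $J$ on the pairs $(u,p)$ with $u$ in $D$ and $p\in S$. A *window* is a set $Z$ of at most $3|M|^2$ objects that includes $\bar c$.

Let $\mathcal E_Z$ be the chosen expansion of the subdatabase induced by $Z$. Let $\to^*_Z$ be reachability in its product graph, after the pairs of $J$ over $Z$ are added as edges. The labeling is *good on $Z$* if

1. $\to^*_Z$ agrees with $J$ on $Z\times S$, and
2. $q_t$ fails at $\bar c$ in $\mathcal E_Z$ when path atoms are interpreted by $\to^*_Z$.

**Lemma 17.** *We have $\bar c\notin\mathit{cert}(q_t,V,D)$ iff some labeling is good on all windows.*

*Proof.* Given an expansion in which $q_t$ fails at $\bar c$, let $J$ be reachability in its product graph, restricted to source objects. Each $\to^*_Z$ is contained in true reachability, so the labeling is good.

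Conversely, take a labeling that is good on all windows, and let $\mathcal E$ be its expansion. By the first condition, $J$ is reflexive and transitive, and contains reachability between source objects inside any one piece. So it contains all reachability between source objects in $\mathcal E$.

Suppose that $q_t$ has a match at $\bar c$ in $\mathcal E$. For each null and each relational atom of the match, select a fact whose piece contains it. Let $Z$ consist of the source objects of the match and the arguments of the selected facts. This is a window.

A path witnessing a path atom either stays in a selected piece, or splits at its first and last source objects. In the latter case its two end segments are empty or lie in selected pieces, and its middle segment gives a pair of $J$ over $Z$. So the match violates the second condition. ∎

A *rule* assigns a pattern in $V(a)$ to each source symbol $a$ and each type of a tuple $\bar c\,\bar u$, where $\bar u$ has the arity of $a$. It also assigns a subset of $S\times S$ to each type of a tuple $\bar c\,u\,v$. Here tuples of objects are read as tuples of elements of $B$.

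On a test $(B,\bar c)$, a rule determines a labeling of $D_B$. Its first part gives the pattern of each fact $a(\bar u)$, and its second part gives $J$ between $u$ and $v$. The rule is *valid* if, for all tests, this labeling is good on all windows.

**Lemma 18.** *The views are complete iff there is a valid rule.*

*Proof.* A valid rule gives completeness by Lemmas 16 and 17.

Let the views be complete. Types record the set $\theta$ of true small sentences. So it suffices to find, for each $\theta$, a rule that succeeds on all tests over $\theta$-structures. Suppose there is none. For each of the finitely many rules, choose such a test on which it fails. Let $B$ be the disjoint union of their structures. As noted in the proof of Lemma 15, this preserves types.

Take $C$ from Lemma 15, with $\ell$ and $r$ large enough for the following coloring. For each test $(C,\bar c)$, fix a labeling that is good on all windows. Color a tuple $\bar c\,\bar u$ by the patterns that this labeling gives to the facts $a(\bar u)$, for all $a$. If $\bar u$ is a pair, also record the value of $J$ on it. Give all other tuples a default color.

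Lemma 15 provides $f:B\to C$. The colors of the images under $f$ depend only on types, so they define a partial rule, which we extend arbitrarily. Since $f$ preserves types, it sends tests to tests, and embeds $D_B$ in $D_C$ as an induced subdatabase. On each chosen test, the labeling given by our rule is therefore the restriction of a good labeling. So this rule fails on none of the chosen tests, a contradiction. ∎

**Theorem 19.** *Perfect view existence is in 2NExpTime for UCQ mappings with UCQ views, and for UC2RPQ mappings with RPQ or 2RPQ views. For CQ or UCQ mappings with UCQ views, it is 2NExpTime-complete.*

*Proof.* Guess views of doubly exponential size, and test their soundness by Lemma 4. There are exponentially many small formulas, and so doubly exponentially many types of tuples of polynomial length. We can therefore also guess a rule for each mapping. By Lemma 18, it remains to test validity.

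Suppose that a rule fails on a window $Z$ of a test $(B,\bar c)$. The objects in $Z$ involve polynomially many elements of $B$. Keep these elements, together with one match for each true instance of a small formula over them, including sentences. The induced ordered structure has exponential size, and it preserves the types of all tuples over these elements. So it gives a test on which the rule fails as well.

There are doubly exponentially many ordered structures of this size. For each, all tests and windows can be checked in doubly exponential time. Hardness is Theorem 9. ∎

## 7. Extension of the Lower Bound to CRPQs

We adapt the reduction of Lemma 12 to the succinct selection problem. A record now becomes a word listing its literals, and conjunction lets us compare two literals bit by bit.

**Theorem 20.** *For CRPQ, UCRPQ, C2RPQ, or UC2RPQ mappings, and RPQ or 2RPQ views, perfect view existence is 2NExpTime-complete.*

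*Proof.* By Theorem 19, it suffices to prove hardness for CRPQ mappings. Put $\ell=n+2$. A *block* is a bit string enclosed in the letters $[$ and $]$. Let $B$ be the set of blocks with $\ell$ bits, and let $B_{i,b}$ consist of those whose $i$-th bit is $b$.

Let $U=\triangleright\,U'\,B_{1,0}^*\,\triangleleft$, where a word of $U'$ lists one literal for each of the $n$ non-key positions, in order. So a word of $U$ fixes the non-key bits and then lists arbitrary key literals. We use three groups of mappings, all of polynomial size.

*Format.* Take $a\leadsto U$. For $1\le i\le\ell$ and $(i,b)\ne(1,1)$, take $l_{i,b}\leadsto L_{i,b}$ and $r_{i,b}\leadsto R_{i,b}$.

For each circuit, introduce a source symbol $h$ and a target letter $H$. Let $C$ be the set of blocks with one bit per wire, inputs first, and define $C_{i,b}$ like $B_{i,b}$. For a gate $g$, let $C^g\subseteq C$ consist of the blocks in which $g$ is evaluated correctly and the output of the circuit is 1. Take $h\leadsto H(C^g)^*H$ for every $g$.

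*Keys.* Define the following languages, omitting the summands with $(i,b)=(1,1)$:
$$
\begin{aligned}
X_i&=\textstyle\sum_b l_{i,b}\,a\,r_{i,b}\quad(i<\ell), &\qquad X_\ell&=l_{\ell,0}\,a\,r_{\ell,1},\\
P_i&=\textstyle\sum_bL_{i,b}\triangleright B^*B_{i,b}, & Q_i&=\textstyle\sum_bB_{i,b}B^*\triangleleft R_{i,b}.
\end{aligned}
$$
Obtain $X_i'$ from $X_i$ by capitalizing $l$ and $r$ and replacing $a$ by $U$. Take the following mapping between Boolean queries:
$$\textstyle\bigwedge_iX_i(x,x')\ \leadsto\ \bigwedge_i(P_i+X'_i)(x,y')\wedge(B+X'_1)(y,y')\wedge\bigwedge_i(Q_i+X'_i)(y,x').$$

*Pairs.* For each circuit, take the following mapping with head variables $x,x'$:
$$\textstyle(aha)(x,x')\ \leadsto\ (UHC^*HU)(x,x')\wedge C(y,y')\wedge\bigwedge_{k\le d}\bigwedge_{i\le\ell}\big(F_{k,i}(y_k,y')\wedge F'_{k,i}(y,y'_k)\big),$$
where
$$\textstyle F_{k,i}=\sum_bB_{i,b}B^*\triangleleft HC^*C_{(k-1)\ell+i,\,b},\qquad F'_{k,i}=\sum_bC_{(d+k-1)\ell+i,\,b}\,C^*H\triangleright B^*B_{i,b}.$$
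Consider a simple path spelling $G\,G_h\,G'$, with $G,G'\in U$ and $G_h\in HC^*H$. This target query holds at its ends iff some block of $G_h$ has its first $d$ input literals listed in $G$ and its last $d$ listed in $G'$.

Suppose that $W$ is a solution. Let $V(a)$ contain, for each $w\in W$, a word of $U$ listing all literals true in $w$. Let $V(h)$ be one word of $HC^*H$ listing all accepting computations. Define the remaining views by their mappings.

Directed paths between source objects consist of whole pieces. So the format mappings are perfectly captured, and the views are complete for the pair mappings. They are sound for the pair mappings because $W$ is a solution. They are sound for the key mapping, by taking $y=x$ and $y'=x'$.

For completeness, suppose that the source query of the key mapping fails in $D$. Call a literal $\lambda$ *excluded* for a fact $a(u,v)$ if there are $x,x'$ such that $l_{i,\lambda_i}(x,u)$ and $r_{i,\lambda_i}(v,x')$ are facts for all $i$. Only key literals can be excluded. Two complementary literals cannot both be excluded, since that would satisfy the source query. Expand each $a$-fact by a record in which its excluded literals are false.

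Consider a match of the target query. The endpoints of $L$-edges and $R$-edges are source objects, while those of bracket edges are nulls.

- If $y'$ is a source object, all atoms on $(x,y')$ use $X_i'$. Then the source query holds.
- If $y'$ is a null, the match uses every $P_i$, then $B$, and hence every $Q_i$. So $y$ and $y'$ delimit a block of an $a$-piece, and its literal is excluded for that fact.

Both cases are impossible, so the views are perfect.

Conversely, let $V$ be perfect. By (F4), $V(a)\subseteq U$, the words of $V(h)$ list only accepting computations, and the remaining views are as above.

Given a key $\sigma$, take a fact $a(u,v)$. For each key literal $\lambda$ false in $\sigma$, add fresh objects $x_\lambda,x'_\lambda$ and all facts $l_{i,\lambda_i}(x_\lambda,u)$ and $r_{i,\lambda_i}(v,x'_\lambda)$. The source query of the key mapping fails on this database. So some $G_\sigma\in V(a)$ lists no key literal false in $\sigma$. Since $G_\sigma\in U$, all its literals are true in one record $w_\sigma$ with key $\sigma$.

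Finally, apply soundness of each pair mapping to a path $G_\sigma G_hG_{\sigma'}$ with $G_h\in V(h)$. It yields a term of the corresponding $\Phi$ that is true of $(w_\sigma,w_{\sigma'})$. So the records $w_\sigma$ form a solution. ∎

## 8. Conclusions

We have given matching bounds for the certain-answer variant of view synthesis proposed in [9], under the conventions of Sections 2 and 3. For relational data, the small views that suffice for rewriting no longer suffice once unions are allowed: one CQ mapping can require doubly exponentially many disjuncts. For graph data, the problem is complete for NExpTime or 2NExpTime, where the bounds of [9] for exact synthesis are ExpSpace and 2ExpSpace. We have also shown that exact synthesis for UCQs is $\Sigma^p_3$-complete.

Several cases remain open. We have not treated perfect synthesis with empty views, equalities, or the empty word, where some source databases may be inconsistent. Our two $\Sigma^p_3$ lower bounds use relations of unbounded arity. Finally, our methods rely on gluing patterns freely, so they do not apply when target databases must be trees.
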